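# Retraining Linear Neural Networks: Surviving Rank and Plasticity Results

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow never changes the rank of a balanced linear network in finite time. This paper asks how much of that rank remains usable when the network is retrained indefinitely on new tasks. For a network with $N\ge3$ layers, $d_x$ inputs, $d_y$ outputs and smallest width $r$, trained on isotropic random tasks, we prove that exactly

$$\min\Big\{r,\ \Big\lfloor \tfrac{d_x+d_y-N+1}{2}\Big\rfloor_+\Big\}$$

singular values survive. The others vanish on time average. This number depends neither on the spectrum of the tasks nor on the time spent on each of them. A network with a one-neuron layer therefore keeps its ability to learn if and only if $N<d_x+d_y$. For short tasks, we also show that the surviving singular values follow a Wishart law. The proofs rest on an exact deflation of the flow, valid for all widths.

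## 1 Introduction and Overview

Let $W_{\mathbf N}=(W_1,\dots,W_N)$, with $W_j\in\mathbb R^{d_j\times d_{j-1}}$, be the weights of a linear network. Write $d_0=d_x$, $d_N=d_y$, and

$$W=W_N\cdots W_1,\qquad r=\min_{0\le j\le N}d_j .$$

For $m$ whitened samples $X$ with labels $Y$, the squared loss equals $\frac m2\|Z-W\|_F^2$ plus a constant, where $Z=YX^\top/m$. We call $Z$ a *task*. After absorbing $m$ into the unit of time, gradient flow reads

$$\dot W_j=-\nabla_{W_j}\tfrac12\|Z-W_N\cdots W_1\|_F^2 ,\qquad j=1,\dots,N. \tag{1}$$

Eftekhari (2020) builds his analysis of (1) around one difficulty. From a balanced initialization, the rank of $W$ is constant, yet it can drop in the limit. For $r=1$, he excludes this drop with a stable set, whose elements are correlated with the target.

That set belongs to a single task. A network that has just learned one task need not lie in the stable set of the next, and it may shrink while it turns toward the new target. It is then natural to ask whether these losses accumulate:

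> *If the task is replaced every $h$ units of time, forever, how much rank does the network keep?*

For isotropic random tasks, the answer is

$$k^*:=\min\Big\{r,\ \max\Big\{0,\Big\lfloor \frac{d_x+d_y-N+1}{2}\Big\rfloor\Big\}\Big\}. \tag{2}$$

The paper contains the following results.

- Theorem 2.4 in Section 2 deflates the flow. Below any wide spectral gap, the network evolves exactly as a smaller network with a moving target. The estimates on this target are uniform in the conditioning of $W$.

- Theorem 3.4 in Section 3 is the main result. For every $h>0$, the leading $k^*$ singular values survive and the rest collapse. The collapse is stable under small imbalance.

- Theorem 4.1 in Section 4 treats $r=1$. If $N<d_x+d_y$, the long-run error tends to zero as $h\to\infty$. Otherwise, for every $h$, it equals the error of the zero network.

- Theorem 4.2 identifies the joint law of the surviving singular values as $h\to0$.

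## 2 Deflation of Linear Networks

Eftekhari (2020, Section 3) suggests deflation, that is, removing the leading singular directions, as a route from $r=1$ to wider networks. Under changing tasks, these directions never come to rest. This section shows that they can nevertheless be removed, in a moving frame.

**Definition 2.1 (Imbalance).** The imbalance of $W_{\mathbf N}$ is $\max_{j<N}\|W_{j+1}^\top W_{j+1}-W_jW_j^\top\|_F$. The weights are *balanced* if it is zero.

**Assumption 2.2.** The depth is $N\ge3$. The tasks $Z^{(1)},Z^{(2)},\dots$ are independent copies of a random matrix $Z$ with $\|Z\|_F\le\rho$ and $\sigma^2:=\mathbb E Z_{11}^2>0$. The law of $Z$ is *isotropic*: $RZR'$ has the same law for all orthogonal $R,R'$. Flow (1) uses $Z^{(n)}$ during the interval $[(n-1)h,nh]$, and $W^{(n)}:=W(nh)$.

For example, $Z$ may be a fixed nonzero teacher whose inputs and outputs are transformed by independent, uniformly random orthogonal matrices. Assumption 2.2 holds throughout. Constants $c,C>0$ may depend on the architecture and the law of $Z$.

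Whatever the tasks, (1) conserves the matrices in Definition 2.1. For balanced weights, $P=W_NW_N^\top$ and $Q=W_1^\top W_1$ equal $(WW^\top)^{1/N}$ and $(W^\top W)^{1/N}$ (Arora et al., 2018; Bah et al., 2022). With $E=Z-W$, the product rule then gives the *induced flow*

$$\dot W=\mathcal A_W(E):=\sum_{j=1}^NP^{N-j}EQ^{j-1},\qquad \dot P=EW^\top+WE^\top,\qquad \dot Q=W^\top E+E^\top W. \tag{3}$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $W$, padded with zeros, and set

$$\lambda_i=s_i^{2/N},\qquad x_i=\lambda_i^{1-N/2},\qquad \mathcal B=\{W:\operatorname{rank}W\le r,\ s_1\le2\rho\}.$$

Thus the $\lambda_i$ are the eigenvalues of $Q$. We write $W^+$ for the result of one task started at $W$, and $\mathcal Df(W)=\mathbb Ef(W^+)-f(W)$ for the drift of a function $f$. A *limit law* is a weak subsequential limit of $\frac1n\sum_{i\le n}\operatorname{Law}(W^{(i)})$. Appendix A verifies the following routine facts.

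**Lemma 2.3 (Finite time).** *A balanced flow has constant rank. It enters $\mathcal B$ within a deterministic time and stays there. In $\mathcal B$, for $i\le\operatorname{rank}W$ and almost every $t$,*

$$|\dot\lambda_i|\le C\lambda_i,\qquad |\dot x_i|\le3\rho(N-2). \tag{4}$$

*The map $(W,Z)\mapsto W^+$ is continuous and commutes with orthogonal changes of basis. Every limit law is stationary for the Markov chain $W^{(n)}$ on $\mathcal B$.*

A *cut* of $W$ is an index $0\le j<\operatorname{rank}W$. We attach three numbers to it, evaluated at the start of a task:

$$\lambda=\lambda_{j+1},\qquad \eta=\lambda_{j+1}/\lambda_j\quad(\eta=0\text{ if }j=0),\qquad \epsilon=h\lambda^{N/2-1}. \tag{5}$$

Here $\eta$ is an inverse spectral gap, and $\epsilon$ measures the relative change of $\lambda$ during the task. The next result is proved in Appendix B.

**Theorem 2.4 (Deflation).** *For each $\bar h$ there are $\eta_0,c,C>0$ with the following property. Let $h\le\bar h$, and let $j$ be a cut of $W\in\mathcal B$ with $\eta\le\eta_0$. During the next task, $s_{j+1}(t),s_{j+2}(t),\dots$ are the singular values of a $(d_y-j)\times(d_x-j)$ matrix $w(t)$. This matrix starts at $\operatorname{diag}(s_{j+1},s_{j+2},\dots)$ and solves (3) with a target $\zeta(t)$, where $\|\zeta(t)\|_F\le\rho$. For some $\bar\sigma^2\in[c,C]$, the average $\bar\zeta=\frac1h\int_0^h\zeta$ satisfies*

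$$\|\mathbb E\bar\zeta\|_F\le C\eta\epsilon,\qquad \big|\mathbb E\,\bar\zeta_{ab}\bar\zeta_{a'b'}-\bar\sigma^2\,\mathbf 1_{(a,b)=(a',b')}\big|\le C\eta . \tag{6}$$

The factor $\epsilon$ in the first bound is essential. Survival is decided by terms of order $\epsilon^2$, which a bias of order $\eta$ in the target could overwhelm.

## 3 Surviving Rank of Gradient Flow

Networks trained on long sequences of tasks are observed to lose both rank and the ability to learn (Dohare et al., 2024; Kastner et al., 2026). This is called loss of plasticity.

Linear networks have been proposed as an exception. Lewandowski et al. (2025) give supporting experiments, and a theorem for diagonal networks based on the smallest singular value staying positive. Joudaki et al. (2026) identify invariant manifolds that trap training, but do not determine their stability.

The closest collapse theorems concern Itô models of stochastic gradient descent. Chen et al. (2023) give conditions under which gradient noise attracts the weights to invariant sets. Varre et al. (2024) show that label noise reduces the rank of two-layer linear networks, and they identify a repulsion between eigenvalues. To our knowledge, no earlier result determines the surviving rank of a deep network trained by exact gradient flow on changing tasks.

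To motivate (2), suppose that $\lambda_k$ is small and far from its neighbors. Then $x_k$ performs a random walk with bounded steps, by (4). Its singular vectors can turn toward the current task in $d_x+d_y-2k$ directions. This creates a restoring drift of order $1/x_k$, and formally

$$\mathcal Dx_k^2\approx(N-2)h^2\bar\sigma^2\big[(N-2)-(d_x+d_y-2k)\big].$$

For such walks, the sign of this quantity governs positive recurrence (Lamperti, 1963). We borrow Lamperti's use of power functions. The next two lemmas, proved in Appendix C, require no separation of the singular values and include the case where the bracket vanishes.

**Lemma 3.1 (Inward drift).** *Let $1\le k\le k^*$, $\gamma=N-\frac74$ and $F_k=\sum_{i\le k}\lambda_i^{-\gamma}$. For each $\bar h$ there are $c,C>0$ such that, for all $h\le\bar h$ and all $W\in\mathcal B$ of rank at least $k$,*

$$\mathcal DF_k\le h^{7/4}\big[C(1+\lambda_1/h)-c(\lambda_k/h)^{-1/4}\big]. \tag{7}$$

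**Lemma 3.2 (Outward drift).** *Fix $h>0$ and $k^*<\ell\le r$. There is $\beta\in(0,\frac14]$ such that $\phi(t)=t^{2-N}(1-t^\beta)$ satisfies $\mathcal D[\phi(\lambda_\ell)]\ge0$ at every $W\in\mathcal B$ of rank $\ell$ with sufficiently small $\lambda_\ell$.*

Appendix D derives the following consequence of Lemma 3.2.

**Lemma 3.3 (Stationary laws).** *Every stationary probability law on $\mathcal B$ is supported on matrices of rank at most $k^*$.*

Let $\operatorname{Av}[f]=\limsup_n\frac1n\sum_{i\le n}\mathbb Ef(W^{(i)})$. Lemmas 3.1 and 3.3 lead to the main result; see Appendix E.

**Theorem 3.4 (Surviving rank).** *Fix any $h>0$, and let $k^*$ be as in (2).*

*(a) Every balanced initialization has $\operatorname{Av}[s_{k^*+1}]=0$. Moreover, the supremum of $\operatorname{Av}[s_{k^*+1}]$ over all initializations with imbalance at most $\delta$ tends to zero as $\delta\to0$.*

*(b) If $k^*\ge1$, every balanced initialization of rank at least $k^*$ has*

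$$\operatorname{Av}\big[s_{k^*}^{-1/(2N)}\big]\le C,$$

*where $C$ may depend on $h$ but not on the initialization.*

We add four comments.

① By (b) and Markov's inequality, $s_{k^*}\le a$ for an expected long-run fraction at most $Ca^{1/(2N)}$ of the tasks. By (a), the corresponding fraction for $s_{k^*+1}$ is one, for every $a>0$.

② Once the depth term in (2) is the smaller one, every two further layers cost one rank, and wider hidden layers do not restore it. A network of $d\times d$ layers loses exactly $\min\{d,\lfloor N/2\rfloor\}$ directions.

③ The lost rank appears in the loss. By (a) and the Eckart–Young–Mirsky theorem, the long-run average of $\mathbb E\|Z^{(n)}-W^{(n)}\|_F^2$ for a balanced network is at least $\mathbb E\sum_{i>k^*}s_i(Z)^2$, for every $h$. Positivity of the singular values at all finite times thus does not ensure plasticity.

④ Small weights have small imbalance, so the second claim in (a) covers all sufficiently small initializations. The theorem does not give the speed of the collapse, and our proof does not cover anisotropic tasks.

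## 4 Long Tasks and Short Tasks

The duration $h$ does not affect how many directions survive, but it does affect their behavior. We first consider long tasks with $r=1$, the setting of Eftekhari (2020).

For a single task with distinct singular values, Chen et al. (2022) extend his theorem to almost every balanced initialization, at every depth. One might therefore expect a large $h$ to suffice for a sequence of tasks as well. Let $Z_1$ be the best rank-one approximation of $Z$, and set

$$\mathcal E(h)=\limsup_n\frac1n\sum_{i\le n}\mathbb E\|W^{(i)}-Z_1^{(i)}\|_F^2 .$$

**Theorem 4.1 (Critical depth).** *Let $r=1$ and $s_1(Z)>s_2(Z)$ almost surely. Take any nonzero balanced initialization.*

*(a) If $N<d_x+d_y$, then $\mathcal E(h)\to0$ as $h\to\infty$.*

*(b) If $N\ge d_x+d_y$, then $\mathcal E(h)=\mathbb E\|Z_1\|_F^2$ for every $h>0$.*

The proof is in Appendix F. In particular, a network with a scalar output remains trainable exactly when it has no more layers than inputs.

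For short tasks, we obtain the whole distribution of the surviving singular values, for all widths. The proof is in Appendix G.

**Theorem 4.2 (Wishart law).** *Let $k=k^*\ge1$ and $k'=d_x+d_y-N+1-k$. Take a balanced initialization of rank at least $k$, and for each $h$ let $\pi_h$ be any limit law. As $h\to0$, the law under $\pi_h$ of*

$$\frac{2}{h\sigma^2}\big(s_1^{2/N},\dots,s_k^{2/N}\big)$$

*converges weakly to that of the ordered eigenvalues of $\Gamma\Gamma^\top$. Here $\Gamma$ is a $k\times k'$ matrix with independent standard Gaussian entries.*

① Each additional layer removes one row or one column from $\Gamma$. The Wishart density is integrable precisely when $k'\ge k$, which is the depth constraint in (2).

② Chen et al. (2023) link collapse to a divergent normalizing constant in a scalar example. Menon and Yu (2025) compute volumes of a related random-matrix type for balanced networks. Their formula concerns the geometry of factorizations rather than retraining.

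## A Proof of Lemma 2.3

Flow (1) exists for all time, because

$$\tfrac{d}{dt}\|W_j\|_F^2=2\langle W,Z-W\rangle\le\rho^2/2 . \tag{8}$$

The ordered eigenvalues of $Q$ are locally Lipschitz in time. By (3), for almost every $t$ there are singular vectors $u_i,v_i$ with

$$\dot\lambda_i=2s_i(u_i^\top Zv_i-s_i).$$

Hence $\dot\lambda_1\le-4\rho^2$ whenever $s_1\ge2\rho$, which proves the claims about $\mathcal B$. In $\mathcal B$ we get $|\dot\lambda_i|\le6\rho\lambda_i^{N/2}$, and thus (4). The first bound in (4) also holds before entry, with a larger constant. The rank is therefore constant, as already shown by Bah et al. (2022) for one task.

System (3) is polynomial in $(W,P,Q,Z)$ and commutes with orthogonal changes of basis. Its initial values $P,Q$ depend continuously on $W$. So $\mathcal Df$ is continuous whenever $f$ is continuous on the compact set $\mathcal B$. The sum $\sum_i\mathbb E\mathcal Df(W^{(i)})$ telescopes, and hence $\int\mathcal Df\,d\pi=0$ for every limit law $\pi$. This is the usual Krylov–Bogolyubov argument. ∎

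## B Proof of Theorem 2.4

By isotropy, we may assume that $W(0)=\operatorname{diag}(B_0,w_0)$ is in singular value form, with $B_0$ of size $j\times j$. If $j=0$, take $\zeta=Z$ and $\bar\sigma=\sigma$. Now let $j\ge1$.

By (4), each $\lambda_i$ changes by at most a factor $C_0$ during the task. Choose $\eta_0=1/(2C_0^2)$, so that the gap stays open.

### B.1 The moving frame

Let $\Pi(t)$ project onto the leading $j$ eigenvectors of $P(t)$. Following Kato (1966), solve $\dot U=(\dot\Pi\Pi-\Pi\dot\Pi)U$ with $U(0)=I$. Then $U$ is orthogonal and $U^\top\Pi U$ is constant. Define $V$ in the same way from $Q$. We obtain the block forms

$$U^\top\dot U=\begin{pmatrix}0&K\\-K^\top&0\end{pmatrix},\qquad V^\top\dot V=\begin{pmatrix}0&K'\\-K'^\top&0\end{pmatrix},$$

$$U^\top WV=\begin{pmatrix}B&0\\0&w\end{pmatrix},\qquad \hat Z:=U^\top ZV=\begin{pmatrix}\zeta_0&\zeta_1\\\zeta_2&\zeta\end{pmatrix}.$$

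Write also $U^\top PU=\operatorname{diag}(P_B,p)$ and $V^\top QV=\operatorname{diag}(Q_B,q)$.

Differentiate these identities. The motion of the frames does not contribute to the diagonal blocks of $W,P,Q$. Thus $(B,P_B,Q_B)$ solves (3) with target $\zeta_0$, and $(w,p,q)$ solves (3) with target $\zeta$. The off-diagonal blocks of $P$ and $Q$ give

$$P_BK-Kp=-B\zeta_2^\top-\zeta_1w^\top,\qquad Q_BK'-K'q=-B^\top\zeta_1-\zeta_2^\top w. \tag{9}$$

### B.2 Uniform stability

Write $B=OH^N$, with $O$ orthogonal and $H=Q_B^{1/2}$. Set

$$J=\lambda_j(0)H^{-2},\qquad (\hat w,\hat p,\hat q)=(w,p,q)/\lambda_j(0),\qquad F=O^\top\zeta_0-H^N.$$

Then (9) becomes

$$\begin{aligned}K-OJO^\top K\hat p&=-OH^{N-2}\zeta_2^\top-OJO^\top\zeta_1\hat w^\top,\\ K'-JK'\hat q&=-H^{N-2}O^\top\zeta_1-J\zeta_2^\top\hat w.\end{aligned} \tag{10}$$

In operator norm, $\|J\|\le C_0$, $\|\hat p\|,\|\hat q\|\le1/(2C_0)$, and $\|\hat w\|\le C$. By the Neumann series, $K$ and $K'$ are bounded Lipschitz functions of the other quantities in (10).

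For a function $g$ of two variables, let $g[H]$ be the linear map that multiplies entry $(a,b)$ by $g(\mu_a,\mu_b)$, in an eigenbasis of $H$ with eigenvalues $\mu_a$. Put

$$g_1(\mu,\nu)=\frac{\sum_{n=0}^{N-1}\mu^n\nu^{N-1-n}}{\mu+\nu},\qquad g_2(\mu,\nu)=\frac{\mu^N}{\mu+\nu}.$$

We have $O^\top\dot B-\dot B^\top O=O^\top\dot OH^N+H^NO^\top\dot O$ and $\dot Q_B=H^NF+F^\top H^N$. Solving these equations in an eigenbasis of $H$ gives

$$\begin{aligned}\dot O&=O\,g_1[H](F-F^\top), & \dot H&=g_2[H]F+(g_2[H]F)^\top,\\ \dot J&=-H^{N-2}FJ-JF^\top H^{N-2},\qquad & \dot{\hat Z}&=-(U^\top\dot U)\hat Z+\hat Z(V^\top\dot V).\end{aligned} \tag{11}$$

Both $g_1$ and $g_2$ are smooth on the closed quadrant minus the origin. They are homogeneous of degree at least one because $N\ge3$. Hence they are Lipschitz on bounded subsets of the quadrant.

The map $H\mapsto g[H]$ inherits this property. Indeed, let $e_a$ and $e'_c$ be eigenbases of $H$ and $H'$. Then

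$$\big\langle e_ae_b^\top,(g[H]-g[H'])e'_ce_d'^\top\big\rangle=\big(g(\mu_a,\mu_b)-g(\mu'_c,\mu'_d)\big)\langle e_a,e'_c\rangle\langle e_b,e'_d\rangle .$$

This is at most $2\operatorname{Lip}(g)\|H-H'\|$ in absolute value, since $(\mu_a-\mu'_c)\langle e_a,e'_c\rangle=e_a^\top(H-H')e'_c$.

Thus (10) and (11) form a uniformly Lipschitz system for $(O,H,J,\hat Z)$, with input $(\hat w,\hat p,\hat q)$. Compare two solutions with the same $B_0$ and $Z$, but with lower blocks $w_0$ and $w'_0$, where $\|w_0'\|\le\|w_0\|$. Gronwall's inequality gives

$$\sup_{t\le h}\|\zeta-\zeta'\|\le\frac{Ch}{\lambda_j(0)}\sup_{t\le h}\big(\|w-w'\|+\|p-p'\|+\|q-q'\|\big). \tag{12}$$

### B.3 Moments of the target

Write $\zeta=\zeta(w_0,Z)$. For orthogonal $R,R'$, the construction satisfies

$$\zeta\big(Rw_0R',\ \operatorname{diag}(I_j,R)\,Z\operatorname{diag}(I_j,R')\big)=R\,\zeta(w_0,Z)\,R'. \tag{13}$$

First take $w'_0=-w_0$. By (13) and isotropy, $\mathbb E\zeta'=-\mathbb E\zeta$. The two solutions start with the same $p$ and $q$, while $w,\dot p,\dot q$ are $O(\lambda^{N/2})$ for both. The right side of (12) is therefore at most $C\eta\epsilon$. This proves the first bound in (6).

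Next take $w'_0=0$, and call the resulting target $\zeta^\circ$. Now (12) gives $\|\zeta-\zeta^\circ\|\le C\eta$. By (13), its average $\bar\zeta^\circ$ is isotropic. Sign changes and permutations show that its entries are uncorrelated, with a common variance $\bar\sigma^2\le\rho^2$. This proves the second bound in (6).

It remains to bound $\bar\sigma$ from below. By isotropy, the support of $Z$ contains a diagonal matrix $Z^*$ with $Z^*_{j+1,j+1}\ne0$. When $w=0$, equations (10) and (11) give

$$\|\dot{\hat Z}\|\le C(\|\zeta_1\|+\|\zeta_2\|)\le C\|\hat Z-Z^*\|.$$

Hence $\|\hat Z(t)-Z^*\|\le C\|Z-Z^*\|$ for $t\le\bar h$. For $Z$ in a fixed neighborhood of $Z^*$, we get $|\bar\zeta^\circ_{11}|\ge\frac12|Z^*_{j+1,j+1}|$. This neighborhood has positive probability, so $\bar\sigma^2\ge c$. ∎

## C Proofs of Lemmas 3.1 and 3.2

Fix $k\le\operatorname{rank}W$ and a cut $j<k$. In addition to (5), set

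$$\omega_a=\lambda_{j+a}/\lambda,\qquad b=k-j,\qquad \kappa=\omega_b,\qquad \theta=\eta+\epsilon+\lambda/h,\qquad \alpha_{ai}=\sum_{n=0}^{N-1}\omega_a^n\omega_i^{N-1-n}.$$

Call the cut *admissible* if $\eta\le\eta_0$ and $\epsilon\le c_1\kappa$, for a sufficiently small constant $c_1$. We write $O^*(t)$ for a quantity bounded by $C\kappa^{-L}t$. The exponent $L\ge1$ is fixed, and large enough for the finitely many expansions below.

### C.1 The effect of one task

Take an admissible cut. Divide $w$ by $\lambda^{N/2}$, divide $p,q$ by $\lambda$, and measure time in units of $h$. With tildes denoting the rescaled variables and $e=\zeta-w$, Theorem 2.4 gives

$$\tilde w'=\epsilon\sum_{n=1}^N\tilde p^{N-n}e\,\tilde q^{n-1},\qquad \tilde p'=\epsilon(e\tilde w^\top+\tilde we^\top),\qquad \tilde q'=\epsilon(\tilde w^\top e+e^\top\tilde w).$$

By (4), the relative change of $x_{j+1}$ is $O(\epsilon)$. So these variables stay bounded and change by $O(\epsilon)$.

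Put $G(t)=\int_0^te$. Then $\tilde w_{ai}(t)=\tilde w_{ai}(0)+\epsilon\alpha_{ai}G_{ai}(t)+O(\epsilon^2)$. Insert this into the equation for $\tilde q$, and write $G=G(1)$ and $\Delta=\tilde q(1)-\tilde q(0)$. For $i\le b$ and $a\neq i$,

$$\begin{aligned}\Delta_{ii}&=2\epsilon\,\omega_i^{N/2}G_{ii}+\epsilon^2\sum_{l\le d_y-j}\alpha_{li}G_{li}^2+O(\epsilon^3),\\ \Delta_{ai}&=\epsilon\big(\omega_a^{N/2}G_{ai}+\omega_i^{N/2}G_{ia}\big)+O(\epsilon^2).\end{aligned} \tag{14}$$

The term containing $\omega_a$ is absent when $\omega_a=0$. Since $G=\bar\zeta+O(\lambda^{N/2})$ and $\lambda^{N/2}=\epsilon\lambda/h$, the bounds (6) yield

$$\begin{aligned}\mathbb E\Delta_{ii}&=\epsilon^2\Big(\bar\sigma^2\sum_{l\le d_y-j}\alpha_{li}+O(\theta)\Big),\\ \mathbb E\Delta_{ii}^2&=\epsilon^2\big(4\bar\sigma^2\omega_i^N+O(\theta)\big),\\ \mathbb E\Delta_{ai}^2&=\epsilon^2\big(\bar\sigma^2(\omega_a^N+\omega_i^N)+O(\theta)\big).\end{aligned} \tag{15}$$

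There may be no gap below $\lambda_k$, so we compare with a smaller matrix. Partition $\Delta$ after its first $b$ rows and columns, with blocks $\Delta^{11},\Delta^{12},\Delta^{21},\Delta^{22}$. Put $D=\operatorname{diag}(\omega_1,\dots,\omega_b)$ and $A=D+\Delta^{11}$.

The Schur complement of $A$ in $\tilde q(1)$ is positive semidefinite. Hence $\tilde q(1)\succeq MM^\top$, where $M^\top=(A^{1/2},\,A^{-1/2}\Delta^{12})$. The leading $b$ eigenvalues of $\tilde q(1)$ are therefore at least those of

$$T:=M^\top M=D+\Delta^{11}+D^{-1/2}\Delta^{12}\Delta^{21}D^{-1/2}+O^*(\epsilon^3). \tag{16}$$

They are equal to those of $T$ if $\operatorname{rank}W=k$, because the Schur complement then vanishes.

### C.2 Choice of the cut

Set $\beta_i=\frac12(L+2)^{-i}$ and $\beta=\beta_r/2$. We claim that, if $\tau:=\lambda_k/h\le1$, some cut $j<k$ satisfies

$$\kappa^{-L}\theta\le C\tau^{2\beta}. \tag{17}$$

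Such a cut is admissible when $\tau$ is small.

Let $j$ be the largest index in $\{1,\dots,k-1\}$ with $\lambda_k/\lambda_j<\tau^{\beta_j}$, or $j=0$ if there is none. Then $\kappa\ge\tau^{\beta_{j+1}}\ge\tau^{\beta_1}$. If $j\ge1$,

$$\kappa^{-L}\eta=\kappa^{-L-1}\lambda_k/\lambda_j\le\tau^{\beta_j-(L+1)\beta_{j+1}}=\tau^{\beta_{j+1}}.$$

Also $\lambda/h=\tau/\kappa\le1$. Since $N\ge3$ and $h\le\bar h$, we have $\epsilon\le C(\lambda/h)^{1/2}$. Thus

$$\kappa^{-L}(\epsilon+\lambda/h)\le C\tau^{1/2-(L+1)\beta_1}=C\tau^{\beta_1},$$

which proves (17).

### C.3 Proof of Lemma 3.1

Let $f(t)=t^{-\gamma}$ and take an admissible cut. Since $f$ decreases, the increment of $F_k-F_j$ is at most $\lambda^{-\gamma}(\operatorname{tr}f(T)-\operatorname{tr}f(D))$.

Let $f'[\cdot,\cdot]$ denote the divided difference of $f'$. The second-order expansion of a trace function, applied to (16), gives

$$\operatorname{tr}f(T)-\operatorname{tr}f(D)=\sum_{i\le b}f'(\omega_i)\Big(\Delta_{ii}+\sum_{a>b}\frac{\Delta_{ai}^2}{\omega_i}\Big)+\frac12\sum_{i,a\le b}f'[\omega_i,\omega_a]\Delta_{ai}^2+O^*(\epsilon^3).$$

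The remainder has this form because all eigenvalues along the segment from $D$ to $T$ are at least $\kappa/2$. Take expectations using (15), and split the coefficient of $\bar\sigma^2\epsilon^2$ into two groups.

Each pair $i<a\le b$ contributes

$$(f'(\omega_i)+f'(\omega_a))\alpha_{ai}+f'[\omega_i,\omega_a](\omega_i^N+\omega_a^N)=2\,\frac{\omega_i^Nf'(\omega_i)-\omega_a^Nf'(\omega_a)}{\omega_i-\omega_a}\le0 .$$

The inequality holds because $t^Nf'(t)=-\gamma t^{3/4}$ decreases. The case $\omega_i=\omega_a$ follows by continuity.

For $a>b$, both $\alpha_{ai}$ and $(\omega_a^N+\omega_i^N)/\omega_i$ are at least $\omega_i^{N-1}$. They occur $d_y-k$ and $d_x-k$ times, respectively. Also $\alpha_{ii}=N\omega_i^{N-1}$. The remaining terms for index $i$ therefore sum to at most

$$f'(\omega_i)\omega_i^{N-1}(N+d_x+d_y-2k)+2f''(\omega_i)\omega_i^N=\gamma\omega_i^{-1/4}\big[N-\tfrac32-(d_x+d_y-2k)\big].$$

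The bracket is at most $-\frac12$, because $k\le k^*$. Since $\lambda^{-\gamma}\epsilon^2=h^2\lambda^{-1/4}$, we conclude that

$$\mathcal D(F_k-F_j)\le h^2\lambda_k^{-1/4}\big(-c+O^*(\theta)\big). \tag{18}$$

We now show that, for some $j<k$, the drift $\mathcal D(F_k-F_j)$ is bounded by the right side of (7). Choose small constants $\tau_0$ and $h_0$.

- If $\lambda_k/h\le\tau_0$, use the cut from (17) in (18).
- If $\lambda_k/h>\tau_0$ and $h\le h_0$, use the largest cut $j<k$ with $\eta\le\eta_0$. Then $\kappa\ge\eta_0^r$ and $\epsilon\le Ch_0$, so the cut is admissible. Now (18) is at most $Ch^{7/4}(1+\lambda_1/h)$.
- If $\lambda_k/h>\tau_0$ and $h>h_0$, take $j=0$. By (4), $F_k$ is bounded before and after the task.

In the last two cases $(\lambda_k/h)^{-1/4}$ is bounded, so the negative term in (7) is obtained by enlarging $C$. Finally, induction on $k$, with $F_0=0$, gives $\mathcal DF_j\le Ch^{7/4}(1+\lambda_1/h)$. Adding the two bounds proves (7). ∎

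### C.4 Proof of Lemma 3.2

Take $k=\ell$ and the cut from (17). Now $\omega_a=0$ for $a>b$, and $\lambda_\ell(W^+)/\lambda$ is the smallest eigenvalue of $T$.

Let $\kappa(1+\xi)$ be the Rayleigh quotient of $T$ at the vector

$$e_b-\sum_{a<b}c_a\Delta_{ab}e_a,\qquad c_a=\alpha_{ab}/\omega_a^N,$$

where $e_a$ is the standard basis. Then $\lambda_\ell(W^+)\le\lambda_\ell(1+\xi)$. By (16),

$$\kappa\xi=\Delta_{bb}+\sum_{a>b}\frac{\Delta_{ab}^2}{\kappa}-\sum_{a<b}\big(2c_a-c_a^2(\omega_a-\kappa)\big)\Delta_{ab}^2+O^*(\epsilon^3).$$

Since $c_a(\omega_a-\kappa)=1-(\kappa/\omega_a)^N\le1$, each coefficient in the last sum is at least $c_a$. Moreover, $c_a(\omega_a^N+\kappa^N)\ge\alpha_{ab}$. In expectation, that sum therefore outweighs the terms $\alpha_{ab}$ with $a<b$ in $\mathbb E\Delta_{bb}$.

The other terms have total coefficient $\kappa^{N-1}(N+d_x+d_y-2\ell)$. This is at most $\kappa^{N-1}(2N-2)$, because $\ell>k^*$. With $\epsilon_\ell^2=h^2\lambda_\ell^{N-2}=\epsilon^2\kappa^{N-2}$, we obtain

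$$\mathbb E\xi\le\epsilon_\ell^2\big((2N-2)\bar\sigma^2+O^*(\theta)\big),\qquad \mathbb E\xi^2=\epsilon_\ell^2\big(4\bar\sigma^2+O^*(\theta)\big),\qquad |\xi|^3=\epsilon_\ell^2\,O^*(\theta).$$

By (17), each $O^*(\theta)$ here is $O(\lambda_\ell^{2\beta})$.

Near zero, $\phi$ decreases and $|t^n\phi^{(n)}(t)|\le Ct^{2-N}$ for $n\le3$. Taylor's formula gives

$$\begin{aligned}\mathcal D[\phi(\lambda_\ell)]&\ge\bar\sigma^2\epsilon_\ell^2\big[(2N-2)\lambda_\ell\phi'(\lambda_\ell)+2\lambda_\ell^2\phi''(\lambda_\ell)\big]-C\lambda_\ell^{2\beta}\\&=2\bar\sigma^2h^2\beta(N-2-\beta)\lambda_\ell^\beta-C\lambda_\ell^{2\beta}.\end{aligned}$$

This is nonnegative for small $\lambda_\ell$, since $\bar\sigma^2\ge c$. ∎

## D Proof of Lemma 3.3

Suppose a stationary law gives positive mass to some rank $\ell>k^*$. Rank is invariant, so conditioning gives a stationary probability law $\pi$ on matrices of rank $\ell$. Choose a small $a>0$ with $\pi(\lambda_\ell\ge a)>0$, and put

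$$\Psi=\phi(\min\{\lambda_\ell,a\})-\phi(a)\ge0 .$$

Then $\mathcal D\Psi\ge0$ on all matrices of rank $\ell$ in $\mathcal B$. Where $\lambda_\ell\ge a$, this holds because $\Psi=0$. Elsewhere it follows from Lemma 3.2, since (4) keeps $\lambda_\ell(W^+)$ in the range where $\phi$ decreases.

As a function of $x_\ell$, the function $\Psi$ has derivative between $0$ and $2x_\ell$. Also $x_\ell^2\le C(1+\Psi)$. By (4),

$$(\Psi(W^+)-\Psi(W))^2\le C(1+\Psi(W)). \tag{19}$$

We do not know that $\Psi$ is integrable, so we truncate it. For $\Lambda>0$, define the bounded function

$$\psi_\Lambda(z)=\int_0^z\big(1-\Lambda^{-1}\log(1+t)\big)_+dt .$$

The function $\psi_\Lambda(z)+\Lambda^{-1}(1+z)\log(1+z)$ is convex. Together with $\log t\le t-1$, this gives

$$\psi_\Lambda(z')-\psi_\Lambda(z)\ge\psi'_\Lambda(z)(z'-z)-\frac{(z'-z)^2}{\Lambda(1+z)}\qquad(z,z'\ge0).$$

Stationarity and (19) now imply $\int\psi'_\Lambda(\Psi)\,\mathcal D\Psi\,d\pi\le C/\Lambda$. Letting $\Lambda\to\infty$, monotone convergence shows that $\mathcal D\Psi=0$ almost everywhere.

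In particular, the stationary chain almost surely does not leave the set $\{\Psi=0\}=\{\lambda_\ell\ge a\}$. Conditioning on this set gives a stationary law whose support $S$ is a compact set of rank-$\ell$ matrices. By continuity, $W^+\in S$ whenever $W\in S$ and $Z$ lies in the support of the task law.

Choose $W\in S$ with the least $s_\ell$, and work in its singular bases. By isotropy, some $Z$ in the support is diagonal with $Z_{\ell\ell}\le0$. For this task, $W$ stays diagonal and

$$\dot W_{\ell\ell}=NW_{\ell\ell}^{2-2/N}(Z_{\ell\ell}-W_{\ell\ell})<0 .$$

Hence $s_\ell(W^+)<s_\ell(W)$, a contradiction. ∎

## E Proof of Theorem 3.4

For (b), take expectations in (7) and sum over the tasks after entry into $\mathcal B$. The left side telescopes, $F_{k^*}\ge0$, and $\lambda_1$ is bounded. Thus $\operatorname{Av}[\lambda_{k^*}^{-1/4}]\le C$, which is the claim.

For (a), we first find a common compact state space. There is $R$ such that imbalance at most one and $\|W_{\mathbf N}\|\ge R$ imply $\|W\|_F\ge2\rho$. Otherwise, normalizing a sequence of counterexamples would produce nonzero balanced weights with $W=0$. This is impossible, since $Q^N=W^\top W$ and balanced layers have equal Frobenius norms.

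By (8), every flow with imbalance at most one enters the ball of radius $R$ within a deterministic time and stays there. The averaging argument of Appendix A therefore applies to the chain of weights.

Suppose (a) fails. Then there are $a>0$ and stationary laws $\mu_n$ on this ball, supported on weights with imbalance at most $1/n$, such that $\int s_{k^*+1}\,d\mu_n\ge a$. A weak subsequential limit is stationary, is supported on balanced weights, and satisfies the same inequality. Its image under $W_{\mathbf N}\mapsto W$ is a stationary law on $\mathcal B$. This contradicts Lemma 3.3. ∎

## F Proof of Theorem 4.1

In case (b), $k^*=0$, and the claim follows from Theorem 3.4(a).

In case (a), let $h\ge1$ and set $y=x_1/h$. The function $g(W)=\mathbb E\|W^+-Z_1\|_F^2$ is continuous and uniformly bounded on $\mathcal B$. Hence $\mathcal E(h)=\int g\,d\pi_h$ for some limit law $\pi_h$.

**Step 1: $y$ is tight.** The cut $j=0$ needs no deflation, so (18) with $k=1$ holds with constants independent of $h$. Here $\epsilon=1/y$ and $\theta\le\epsilon+\epsilon^{2/(N-2)}$.

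With $\nu=2\gamma/(N-2)>2$, it follows that $\mathcal Dy^\nu\le-cy^{\nu-2}$ for large $y$. By (4), the increments of $y$ are bounded uniformly in $h$. So $\mathcal Dy^\nu\le C-cy^{\nu-2}$ for all $W\neq0$ in $\mathcal B$. Summing over tasks and using lower semicontinuity, we get

$$\pi_h(y>R)\le CR^{2-\nu}. \tag{20}$$

**Step 2: a task started at small $y$ is usually learned.** Write $W=suv^\top$ and $z=u^\top Zv$. In the time variable $d\tau=dt/x_1$, the rank-one equations (Eftekhari, 2020; Chen et al., 2022) are

$$u'=Zv-zu,\qquad v'=Z^\top u-zv,\qquad s'=Ns(z-s).$$

Note that $z'=\|u'\|^2+\|v'\|^2\ge0$. By isotropy we may fix the initial vectors $u_0,v_0$. With $I(\tau)=\int_0^\tau z$, the solution is

$$\binom uv=e^{-I}\exp\Big(\tau\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}\Big)\binom{u_0}{v_0},\qquad \frac1s=\frac{e^{-NI}}{s(0)}+f(\tau),$$

where $f(\tau)=N\int_0^\tau e^{-N(I(\tau)-I(t))}dt$.

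Let $u_Z,v_Z$ be the leading singular vectors of $Z$. By isotropy and $d_x+d_y\ge4$, we have $u_0^\top u_Z+v_0^\top v_Z\ne0$ almost surely. On this event, $uv^\top\to u_Zv_Z^\top$, $z\to s_1(Z)>0$ and $f\to1/s_1(Z)$.

Since $x_1=(1/s)^{1-2/N}\le x_1(0)e^{-(N-2)I}+f^{1-2/N}$, integration gives

$$t\le\Xi\,(x_1(0)+\tau).$$

Here $\Xi$ is almost surely finite and depends on $Z$, but not on $s(0)$ or $h$.

Suppose that $y(0)\le a$ and $2a\Xi\le1$. The task then ends at some $\tau\ge h/(2\Xi)$, while $1/s(0)\le(ah)^{N/(N-2)}$. As $h\to\infty$, we thus have $W^+\to Z_1$ and $y(W^+)\to0$, uniformly in such $s(0)$. Define

$$e(a,h)=\sup_{W\in\mathcal B,\ y\le a}\big[g(W)+\mathbb P(y(W^+)>a)\big].$$

Dominated convergence gives

$$\limsup_{h\to\infty}e(a,h)\le C\,\mathbb P(2a\Xi>1), \tag{21}$$

and the right side tends to zero with $a$.

**Step 3: $y$ is usually small.** Choose $c_0>0$ with $p_0=\mathbb P(Z_{11}\ge2c_0)>0$. From any nonzero state, a task starts with $z\ge2c_0$ with probability $p_0$. In that case $\dot x_1=-(N-2)(z-s)\le-c_0$ whenever $s\le c_0$. Hence $y(W^+)\le\max\{y-c_0,\,C/h\}$.

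For large $h$, the chain therefore moves from $\{y\le R\}$ to $\{y\le a\}$ in $n=\lceil R/c_0\rceil$ tasks with probability at least $p_0^n$. Let $y_0,y_1,\dots$ be the values along the stationary chain with law $\pi_h$. Then

$$p_0^n\,\pi_h(a<y\le R)\le\mathbb P(y_0>a,\ y_n\le a)=\mathbb P(y_0\le a,\ y_n>a)\le n\,e(a,h).$$

Together with (20), this gives

$$\mathcal E(h)\le C(1+np_0^{-n})\,e(a,h)+CR^{2-\nu}.$$

Let $h\to\infty$, then $a\to0$ using (21), and finally $R\to\infty$. ∎

## G Proof of Theorem 4.2

Let $h\le1$. Averaging $\pi_h$ over orthogonal changes of basis preserves stationarity and the law of the singular values. We may therefore take it to be isotropic.

**Tightness.** During a task, $\|W(t)-W(0)\|\le Ch\lambda_1^{N-1}$. By (8) and $\mathbb EZ=0$,

$$\mathcal D\operatorname{tr}Q\le-2h\lambda_1^N+Ch^2\lambda_1^{N-1}.$$

Stationarity and Hölder's inequality give $\int(\lambda_1/h)^Nd\pi_h\le C$. Summing (7) along the sequence that defines $\pi_h$ then gives $\int(\lambda_k/h)^{-1/4}d\pi_h\le C$.

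With Lemma 3.3, these bounds show that the laws of $\hat W=h^{-N/2}W$ are tight on the manifold $\mathcal M_k$ of rank-$k$ matrices. Let $\mu$ be a subsequential limit as $h\to0$.

**The limiting equation.** On $\mathcal M_k$, consider the smooth vector fields $X_{ab}=\mathcal A_{\hat W}(e_ae_b^\top)$ and $X_0=\mathcal A_{\hat W}(\hat W)$. One task is the time-one flow of $h^{N/2}\sum Z_{ab}X_{ab}-h^NX_0$. For $\varphi\in C_c^\infty(\mathcal M_k)$, Taylor's formula gives, uniformly on $\mathcal M_k$,

$$\mathcal D\varphi=h^N\mathcal L\varphi+O(h^{3N/2}),\qquad \mathcal L=\frac{\sigma^2}{2}\sum_{a,b}X_{ab}^2-X_0 .$$

Hence $\int\mathcal L\varphi\,d\mu=0$.

In singular bases, $\mathcal A_{\hat W}$ multiplies entry $(a,b)$ by a positive number exactly when $\min\{a,b\}\le k$. The fields $X_{ab}$ thus span the tangent space, and $\mathcal L$ is elliptic. By elliptic regularity, $\mu$ has a smooth isotropic density.

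**The spectral equation.** From now on, $\lambda_i$ and $s_i$ refer to $\hat W$. At distinct eigenvalues, apply second-order eigenvalue perturbation to (14), with $j=0$ and $G=Z-h^{N/2}\hat W+O(h^N)$. Up to $o(h^N)$, the increments of the $\lambda_i$ are uncorrelated, with variances $4\sigma^2h^N\lambda_i^N$ and means

$$h^N\Big[\sigma^2\lambda_i^{N-1}\Big(N+d_x+d_y-2k+\sum_{a\le k,\,a\ne i}\frac{2\lambda_i}{\lambda_i-\lambda_a}\Big)-2\lambda_i^N\Big].$$

On functions of $(\lambda_1,\dots,\lambda_k)$, we therefore have

$$\mathcal L\psi=\frac{2\sigma^2}{\varrho}\sum_i\partial_i\big(\varrho\,\lambda_i^N\partial_i\psi\big),\qquad \varrho=\prod_{i<a}(\lambda_i-\lambda_a)\prod_i\lambda_i^{(k'-k-1)/2}e^{-\lambda_i/\sigma^2}.$$

Since $k'\ge k$, the function $\varrho$ is integrable. Up to normalization, it is the Wishart density of the ordered eigenvalues of $\frac{\sigma^2}{2}\Gamma\Gamma^\top$.

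**Uniqueness.** The Jacobian of the singular value decomposition on $\mathcal M_k$ is proportional to $\prod_{i<a}(s_i^2-s_a^2)\prod_is_i^{d_x+d_y-2k}$. Each ratio $(s_i^2-s_a^2)/(\lambda_i-\lambda_a)$ is a polynomial in $\lambda_i,\lambda_a$. So the spectral law of $\mu$ is $g\varrho\,d\lambda$, with $g\ge0$ smooth on $\{\lambda_1\ge\dots\ge\lambda_k>0\}$, including its walls.

Test functions supported away from the walls give $\sum_i\partial_i(\varrho\lambda_i^N\partial_ig)=0$. Choose a smooth, compactly supported $\chi$ that equals one near zero, and put $\chi_n=\prod_i\chi(n^{-1}\log\lambda_i)$.

Multiply the equation by $\chi_n^2/(1+g)$ and integrate by parts. There are no boundary terms, since $\varrho$ vanishes on the walls. The Cauchy–Schwarz inequality gives

$$\int\frac{\chi_n^2}{(1+g)^2}\sum_i\lambda_i^N(\partial_ig)^2\varrho\le4\int\sum_i\lambda_i^N(\partial_i\chi_n)^2\varrho\le\frac C{n^2}\int\sum_i\lambda_i^{N-2}\varrho .$$

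The right side tends to zero, so $g$ is constant. Every subsequential limit thus has the stated spectral law. ∎
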